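# Unconditional convergence of randomized Gauss–Seidel and subspace correction methods for a class of complex symmetric linear systems

Claude

*Autonomous unpublished manuscript*

**Abstract** The Gauss–Seidel, multiplicative Schwarz and multilevel methods converge for Hermitian positive definite systems because every step lowers an energy. For complex symmetric matrices $W+\mathrm iT$, with $W$ positive definite and $T$ positive semidefinite, no such energy norm exists in general. We prove that the methods nevertheless converge, in mean square and almost surely, for every decomposition into subspaces, provided that the local problems are solved exactly and the subspaces are drawn independently at random. The classical bound on the mean-square convergence factor for the real matrices $\mu W+T$, taken at the worst $\mu>0$, remains valid for $W+\mathrm iT$, with a polynomial prefactor in the error estimate. Up to a scalar factor, and with $W$ and $T$ allowed to be Hermitian, no other matrices enjoy this unconditional convergence. For the cyclic order, the corresponding class consists only of the multiples of Hermitian positive definite matrices.

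**Keywords** Complex symmetric matrix · Gauss–Seidel method · Subspace correction · Randomized iteration · Multilevel method · Convergence analysis

**Mathematics Subject Classification** 65F10 · 65N55 · 68W20

## 1 Introduction

This paper concerns linear systems

$$Ax=b,\qquad A=W+\mathrm iT\in\mathbb C^{n\times n}, \tag{1}$$

in which $W$ and $T$ are Hermitian. We are mainly interested in the case

$$W\succ0,\qquad T\succeq0, \tag{2}$$

where $\succ$ and $\succeq$ refer to the positive definite ordering. In most applications $W$ and $T$ are real, so that $A$ is complex symmetric. Damped structural dynamics and implicit time stepping are typical sources; see [2,3].

For this class, Bai, Benzi and Chen [3] introduced the *modified Hermitian and skew-Hermitian splitting* (MHSS) iteration. It alternates between solves with $\alpha I+W$ and $\alpha I+T$ and converges for every $\alpha>0$. Its purpose, shared by the method of Axelsson and Kucherov [2] and by the preconditioned variant PMHSS [4], is to bring positive definite solvers such as multigrid to bear on (1). The price is an outer iteration around those solvers. The experiments in [3] show that the inner accuracy can then become a delicate matter on fine meshes.

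One may instead apply relaxation, domain decomposition or multigrid directly to the complex matrix. This has long been done with success [12,14,18]. However, the general theory of these *subspace correction* methods [21,22] rests on the fact that no local correction increases the energy norm of the error, and this fails for (1). Convergence results for non-Hermitian matrices use additional hypotheses. Examples are generalized diagonal dominance [7,14], a lower-order non-Hermitian part together with a sufficiently fine coarse mesh [6], and conditions on the splitting or on the relaxation parameter [16,23]. See also [15] for recent norm-based V-cycle bounds. Positive definiteness of $W$ and $T$ is known to make elimination without pivoting stable [11]. To our knowledge, it has not been shown to give convergence of undamped relaxation.

We show that (2) is exactly the right hypothesis when the corrections are made in random order. The results below refer to exact local solves.

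* **Convergence.** Under (2), the *randomized subspace correction* (RSC) iteration converges for every decomposition, without any parameter. If the classical mean-square contraction bound for all the matrices $\mu W+T$, $\mu>0$, is at most $1-\lambda$, then $k$ steps for $W+\mathrm iT$ multiply the mean-square error by at most $6\sqrt n\,(k+1)(1-\lambda)^k$.
* **Characterization.** The undamped RSC iteration converges for every decomposition if and only if a scalar multiple of $A$ satisfies (2). The undamped cyclic iteration does so if and only if a scalar multiple of $A$ is Hermitian positive definite.
* **Sharp thresholds.** Let the field of values of $A$ exclude the origin and subtend the angle $\beta$ there. For $\beta<\pi/2$, the relaxation parameters that guarantee mean-square convergence are exactly $0<\omega<1+\cos\beta$. This extends the Ostrowski–Reich interval $0<\omega<2$. The undamped cyclic iteration with $m\ge2$ subspaces converges if $\beta<\pi/m$ and can diverge if $\beta>\pi/m$.

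For positive definite matrices, the RSC iteration and its rate are due to Leventhal and Lewis [13] and Griebel and Oswald [10], following Strohmer and Vershynin [19]; see also [8]. Frommer and Szyld [7] treated randomized relaxation for H-matrices. We study the second-moment matrix of the error, as was done for the Kaczmarz method in [1]. That a random order can repair a divergent cyclic scheme is known for the multi-block alternating direction method of multipliers [20]. The new ingredient here is a trace inequality that is *quadratic* in the second-moment matrix and takes the place of the energy estimate.

Section 2 describes the iteration and proves its convergence. Section 3 establishes sharpness and treats the cyclic order. Section 4 discusses real and inexact local solves, Sect. 5 applies the theory to elliptic model problems, and Sect. 6 lists some open questions.

## 2 The RSC iteration method

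A *decomposition* is a family of nonzero subspaces with $\mathcal V_1+\dots+\mathcal V_m=\mathbb C^n$. The sum need not be direct. Let the columns of $V_j$ be a basis of $\mathcal V_j$, and fix probabilities $p_j>0$ with $\sum_jp_j=1$.

**The RSC iteration method.** Choose $x^{(0)}\in\mathbb C^n$. At step $k=0,1,2,\dots$, draw an index $j$ with probability $p_j$, independently of the earlier draws, and set

$$x^{(k+1)}=x^{(k)}+\omega V_j(V_j^*AV_j)^{-1}V_j^*\,(b-Ax^{(k)}). \tag{3}$$

Here $\omega>0$ is a relaxation parameter. Unless stated otherwise, $\omega=1$.

The coordinate axes give the randomized Gauss–Seidel method. Overlapping subdomains give a Schwarz method, and the nodal functions of a hierarchy of grids give a multilevel method.

A step multiplies the error $e^{(k)}=x^{(k)}-A^{-1}b$ by $I-\omega P_j$, where $P_j=V_j(V_j^*AV_j)^{-1}V_j^*A$. Hence the matrices $X_k=\mathbb E\,[e^{(k)}e^{(k)*}]$ satisfy $X_{k+1}=\Phi(X_k)$, with

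$$\Phi(X)=\sum_{j=1}^m p_j\,(I-\omega P_j)X(I-\omega P_j)^*. \tag{4}$$

We first recall the positive definite theory. For $K\succ0$, write $\|u\|_K^2=u^*Ku$ and define

$$B(K)=\sum_{j=1}^m p_jV_j(V_j^*KV_j)^{-1}V_j^*,\qquad \lambda(K)=\lambda_{\min}\big(B(K)K\big)\in(0,1].$$

Thus $\lambda(K)$ is the largest number for which $B(K)\succeq\lambda(K)K^{-1}$. It follows that

$$c_1K\preceq K'\preceq c_2K,\quad c_1>0\quad\Longrightarrow\quad\lambda(K')\ge\frac{c_1}{c_2}\,\lambda(K). \tag{5}$$

When $A=K$, the classical estimate [8,10,13] is

$$\mathbb E\|e^{(k)}\|_K^2\le(1-\lambda(K))^k\,\|e^{(0)}\|_K^2. \tag{6}$$

For a suitable initial error the left-hand side is at least $(1-\lambda(K))^{2k}\|e^{(0)}\|_K^2$, because $\mathbb E\,e^{(k)}=(I-B(K)K)^ke^{(0)}$.

Next we normalize the complex problem. Let $C$ be nonsingular and $c\ne0$. Replacing $A$ by $cC^*AC$ and $V_j$ by $C^{-1}V_j$ replaces $P_j$ by $C^{-1}P_jC$, so it only changes the coordinates of the error. The quantities $\lambda(K)$ and $\|e\|_K$ are preserved if $K$ is replaced by $C^*KC$. Consequently, whenever a multiple of $A$ has a positive definite Hermitian part $H$, we may assume the *normal form*

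$$A=I+\mathrm iZ,\qquad Z=\operatorname{diag}(\zeta_1,\dots,\zeta_n),\qquad -\tau\le\zeta_r\le\tau. \tag{7}$$

The $H$-norm then becomes the Euclidean norm, and all local matrices $V_j^*AV_j$ are nonsingular.

For $A$ as in (7) and Hermitian $X$, define

$$q(X)=\operatorname{tr}(AXA^*X)=\sum_{r,s}(1+\zeta_r\zeta_s)|X_{rs}|^2. \tag{8}$$

If $X$ is the second-moment matrix of a random vector $e$ and $\tilde e$ is an independent copy of $e$, then $q(X)=\mathbb E|\tilde e^*Ae|^2$. So $q$ couples two independent runs of the iteration.

With $R=AXA^*$, every matrix $P$ satisfies

$$q(X)-\operatorname{tr}\big(R(I-\omega P)X(I-\omega P)^*\big)=2\omega\operatorname{Re}\operatorname{tr}(RPX)-\omega^2\operatorname{tr}(RPXP^*). \tag{9}$$

The following estimate of this difference is the main step of the paper.

**Lemma 2.1** *Let $A$ have the form (7) with $\tau<1$. Put $\gamma=(1-\tau^2)/(1+\tau^2)$, let $0<\omega<1+\gamma$, and define*

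$$\eta=\omega\min\Big\{1,\frac{1+\gamma-\omega}{\gamma}\Big\}\in(0,1],\qquad \lambda_\star=\min_r\lambda(I-\zeta_rZ).$$

*Then every Hermitian matrix $X$ satisfies*

$$\operatorname{tr}\big(AXA^*\Phi(X)\big)\le(1-\eta\lambda_\star)\,q(X).$$

*Proof* We use three times the identity

$$2(1+st)=\frac{(1-s^2)(1+t^2)+(1+s^2)(1-t^2)}{1-st},\qquad -1<s,t<1. \tag{10}$$

Fix one subspace and drop its index. Choose an orthonormal basis $V=[v_1,\dots,v_d]$ such that $V^*ZV=\operatorname{diag}(z_a)$. Then $|z_a|\le\tau$. Put

$$D=V^*AV=\operatorname{diag}(1+\mathrm iz_a),\qquad Y=XA^*V=[y_1,\dots,y_d],\qquad Q=V^*RV=V^*AY.$$

The matrix $Q$ is Hermitian. Since $P=VD^{-1}V^*A$, we have

$$\operatorname{Re}\operatorname{tr}(RPX)=\operatorname{Re}\operatorname{tr}(D^{-1}Y^*AY)=\sum_{r,a}\frac{1+z_a\zeta_r}{1+z_a^2}\,|Y_{ra}|^2 \tag{11}$$

and

$$\operatorname{tr}(RPXP^*)=\operatorname{tr}(QD^{-1}QD^{-*})=\sum_{a,a'}\frac{1+z_az_{a'}}{(1+z_a^2)(1+z_{a'}^2)}\,|Q_{a'a}|^2. \tag{12}$$

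Applying (10) to (11) gives $2\operatorname{Re}\operatorname{tr}(RPX)=S_1+S_2$, where

$$S_1=\sum_{r,a}\frac{1-\zeta_r^2}{1-z_a\zeta_r}|Y_{ra}|^2,\qquad S_2=\sum_{r,a}\frac{1-z_a^2}{1+z_a^2}\cdot\frac{1+\zeta_r^2}{1-z_a\zeta_r}|Y_{ra}|^2.$$

Termwise comparison shows that $0\le S_2\le S_1/\gamma$.

Applying (10) to (12), and using $|Q_{a'a}|=|Q_{aa'}|$, gives

$$\operatorname{tr}(RPXP^*)=\sum_a\frac{1-z_a^2}{1+z_a^2}\sum_{a'}\frac{|Q_{a'a}|^2}{1-z_az_{a'}}.$$

Every $K\succ0$ satisfies $V(V^*KV)^{-1}V^*\preceq K^{-1}$. Taking $K=I-z_aZ$, we see that the inner sum is

$$(Ay_a)^*V\big[V^*(I-z_aZ)V\big]^{-1}V^*(Ay_a)\le(Ay_a)^*(I-z_aZ)^{-1}(Ay_a)=\sum_r\frac{1+\zeta_r^2}{1-z_a\zeta_r}|Y_{ra}|^2.$$

Hence $\operatorname{tr}(RPXP^*)\le S_2$. The difference (9) is therefore at least

$$\omega S_1+\omega(1-\omega)S_2\ge\eta S_1. \tag{13}$$

It remains to average $S_1$ over the subspaces. Let $f_r$ be the $r$th column of $AX$; it does not depend on the subspace. Since $Y_{ra}=f_r^*v_a$,

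$$S_1=\sum_r(1-\zeta_r^2)\,f_r^*V\big[V^*(I-\zeta_rZ)V\big]^{-1}V^*f_r.$$

Writing $S_1^{(j)}$ for its value on $\mathcal V_j$, we obtain

$$\begin{aligned}
\sum_jp_jS_1^{(j)}&=\sum_r(1-\zeta_r^2)\,f_r^*B(I-\zeta_rZ)f_r\\
&\ge\lambda_\star\sum_r(1-\zeta_r^2)\,f_r^*(I-\zeta_rZ)^{-1}f_r\\
&=\lambda_\star\sum_{r,s}\frac{(1-\zeta_r^2)(1+\zeta_s^2)}{1-\zeta_r\zeta_s}|X_{sr}|^2=\lambda_\star\,q(X).
\end{aligned}$$

The last equality follows by symmetrizing in $r,s$ and using (10) and (8). Together with (13), this proves the lemma. □

Lemma 2.1 is not a contraction estimate, because the bilinear form $\operatorname{tr}(AXA^*X')$ is not symmetric in $X$ and $X'$. It still yields decay, since $\Phi$ preserves positive semidefiniteness.

**Lemma 2.2** *Let $A$ have the form (7), with any $\tau\ge0$. Let $\Phi$ be a linear map that preserves positive semidefiniteness. Suppose that, for some $\sigma\ge0$, we have $\operatorname{tr}(AXA^*\Phi(X))\le\sigma q(X)$ for all $X\succeq0$. Then, for all $X_0\succeq0$ and $k\ge1$,*

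$$\operatorname{tr}\Phi^k(X_0)\le3(1+\tau^2)\sqrt n\,(k+1)\,\sigma^k\operatorname{tr}X_0.$$

*Proof* Take $t>0$ with $t\sigma<1$, and put $X=\sum_{l=0}^kt^l\Phi^l(X_0)$. Then $0\preceq X\preceq X_0+t\Phi(X)$. Multiplying by $R=AXA^*\succeq0$ and taking traces gives

$$(1-t\sigma)\,q(X)\le\operatorname{tr}(RX_0)\le(1+\tau^2)\|X\|_F\operatorname{tr}X_0.$$

Moreover, $q(X)=\|X\|_F^2+\|X^{1/2}ZX^{1/2}\|_F^2\ge\|X\|_F^2$. Therefore

$$t^k\operatorname{tr}\Phi^k(X_0)\le\operatorname{tr}X\le\sqrt n\,\|X\|_F\le\frac{(1+\tau^2)\sqrt n}{1-t\sigma}\operatorname{tr}X_0.$$

If $\sigma>0$, choose $t\sigma=k/(k+1)$ and use $(1+1/k)^k<3$. If $\sigma=0$, let $t\to\infty$. □

We can now carry (6) over to the complex system. The spectrum of a matrix is denoted by $\operatorname{sp}(\cdot)$.

**Theorem 2.1** *Let $A=W+\mathrm iT$ with $W$ and $T$ Hermitian positive definite. For any decomposition and any positive probabilities, put*

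$$\lambda_\star=\min_{\mu\in\operatorname{sp}(W^{-1}T)}\lambda(\mu W+T)>0.$$

*Then the RSC iteration with $\omega=1$ satisfies*

$$\mathbb E\|e^{(k)}\|_{W+T}^2\le6\sqrt n\,(k+1)\,(1-\lambda_\star)^k\,\|e^{(0)}\|_{W+T}^2,\qquad k\ge1. \tag{14}$$

*In particular, it converges in mean square and almost surely for every initial guess.*

*Proof* We have $(1-\mathrm i)A=(W+T)+\mathrm i(T-W)$. Choose coordinates in which $W+T=I$ and $T-W=Z$ is diagonal. Since $W=(I-Z)/2$ and $T=(I+Z)/2$ are positive definite, this gives (7) with $\tau<1$. The eigenvalues of $W^{-1}T$ are $\mu_r=(1+\zeta_r)/(1-\zeta_r)$, and

$$\mu_rW+T=\frac{I-\zeta_rZ}{1-\zeta_r}.$$

So $\lambda_\star$ is the number in Lemma 2.1, and $\eta=1$. Lemma 2.2 with $X_0=e^{(0)}e^{(0)*}$ gives (14). The right-hand side of (14) is summable in $k$, so $\sum_k\|e^{(k)}\|_{W+T}^2$ is finite almost surely. □

The bound contains no factor that measures how close $W$ or $T$ is to being singular. It therefore survives in the limit.

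**Corollary 2.1** *Let $W,T\succeq0$ and $W+T\succ0$. Then (14) holds with $\lambda_\star$ replaced by*

$$\lambda_0=\inf_{\mu>0}\lambda(\mu W+T)\ge0.$$

*Proof* For $0<\varepsilon<1$, the matrices $(1-\varepsilon)W+\varepsilon T$ and $\varepsilon W+(1-\varepsilon)T$ are positive definite and have the sum $W+T$. Their positive combinations are positive combinations of $W$ and $T$. Apply Theorem 2.1 to this pair, and let $\varepsilon\to0$ with $k$ fixed. The limiting local matrices are nonsingular because $W+T\succ0$, so the left-hand side of (14) converges. □

The number $\lambda_0$ may vanish when $T$ is singular. To cover all of (2), we use the invariance of (3) under complex scaling.

Suppose that the field of values $\mathcal F(A)=\{u^*Au:\|u\|_2=1\}$ does not contain $0$. Being compact and convex, it lies in a smallest closed sector with vertex $0$. We call the angle $\beta(A)\in[0,\pi)$ of this sector the *opening* of $A$. After multiplication by a unimodular number, $A$ takes the *centered form* $H+\mathrm iZ$. Here $H\succ0$, and the extreme eigenvalues of $H^{-1}Z$ are $\pm\tau$, with $\tau=\tan(\beta(A)/2)$.

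Under (2) we have $\beta(A)\le\arctan\lambda_{\max}(W^{-1}T)<\pi/2$. Conversely, if $\beta(A)<\pi/2$, then a multiple of $A$ satisfies (2).

**Corollary 2.2** *Let $A$ have opening $\beta<\pi/2$, as is the case under (2), and centered form $H+\mathrm iZ$. If $0<\omega<1+\cos\beta$, then the RSC iteration converges in mean square and almost surely for every decomposition, and*

$$\mathbb E\|e^{(k)}\|_H^2\le6\sqrt n\,(k+1)\Big(1-\omega\min\{\cos\beta,\;1+\cos\beta-\omega\}\,\lambda(H)\Big)^k\|e^{(0)}\|_H^2.$$

*The value $\omega=1$ is always admissible.*

*Proof* In Lemma 2.1 we now have $\gamma=\cos\beta$. Since $(1-\tau^2)H\preceq H-\zeta_rZ\preceq(1+\tau^2)H$, (5) gives $\lambda_\star\ge\gamma\lambda(H)$. Apply Lemma 2.2 and conclude as in Theorem 2.1. □

We add two remarks on Theorem 2.1. First, if the sum of the subspaces is direct, then $B(K)^{-1}$ is linear in $K$: in a basis adapted to the decomposition it is block diagonal, with blocks $K_{jj}/p_j$. As $\lambda(K)$ is the largest number with $K\succeq\lambda(K)B(K)^{-1}$, point and block Gauss–Seidel satisfy

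$$\lambda_\star\ge\min\{\lambda(W),\lambda(T)\}.$$

Second, the theorem has a deterministic consequence. Since $\mathbb E\,e^{(k)}=(I-\sum_jp_jP_j)^ke^{(0)}$, the eigenvalues of the additively preconditioned matrix $\sum_jp_jP_j$ lie in the disk with center $1$ and radius $\sqrt{1-\lambda_\star}$.

## 3 Sharpness and the cyclic order

We begin with the constants of Sect. 2.

**Example 3.1** Use the coordinate axes, with $p_1=p_2=1/2$, for

$$A=I+\mathrm iZ=\begin{pmatrix}1&\mathrm i\tau\\ \mathrm i\tau&1\end{pmatrix},\qquad\tau=\tan(\beta/2). \tag{15}$$

Since $A+A^*=2I$ and $AA^*=(1+\tau^2)I$, we find

$$\Phi(I)=\sigma I,\qquad\sigma=1-\omega+\tfrac12\omega^2(1+\tau^2).$$

By symmetry, $\mathbb E\|e^{(k)}\|_2^2=\sigma^k$ when $e^{(0)}$ is either coordinate vector. We have $\sigma<1$ exactly when $0<\omega<2/(1+\tau^2)=1+\cos\beta$. Thus the interval for mean-square convergence in Corollary 2.2 cannot be enlarged.

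For $\tau<1$, the matrix $(1+\mathrm i)A/2$ has the positive definite parts $(I-Z)/2$ and $(I+Z)/2$. Here $\lambda_\star=\lambda(I\pm\tau Z)=(1-\tau^2)/2$. At $\omega=1$ we get $\sigma=1-\lambda_\star$, so the convergence factor in Theorem 2.1 is attained.

**Example 3.2** Let $\pi/2<\beta<\pi$ and

$$A=\begin{pmatrix}1&-1\\-1&1\end{pmatrix}+\varepsilon\,\mathrm e^{\mathrm i\beta}I,\qquad 0<\varepsilon<-\cos\beta.$$

The opening of $A$ is less than $\beta$. With the decomposition of Example 3.1, the vector $(1,1)^T$ is an eigenvector of $P_1+P_2$. Its eigenvalue $\varepsilon\mathrm e^{\mathrm i\beta}/(1+\varepsilon\mathrm e^{\mathrm i\beta})$ has negative real part, so the mean error diverges for every $\omega>0$. Hence damping cannot extend Corollary 2.2 to sectors wider than a quadrant.

The *cyclic* iteration performs (3) for $j=1,\dots,m$ in turn. Its iteration matrix is

$$E=(I-\omega P_m)\cdots(I-\omega P_1).$$

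We analyze it through the function

$$c(\xi)=1-\bar\xi-\omega^{-1}|1-\xi|^2.$$

**Lemma 3.1** *Let $A_0=\operatorname{diag}(a_1,a_2)$ with $0\notin\mathcal F(A_0)$. Suppose that $\xi_1\ne\xi_2$, that $\xi_1^m=\xi_2^m=\nu$ with $|\nu|>1$, and that*

$$c(\xi_1)a_1+c(\xi_2)a_2=0. \tag{16}$$

*Then $\mathbb C^2$ has a decomposition into $m$ lines for which $\nu$ is an eigenvalue of $E$.*

*Proof* Put $g_j=(\xi_1^j,\xi_2^j)^T$ and $v_j=g_{j-1}-g_j$, and let $\mathcal V_j$ be the span of $v_j$. The vectors $v_1$ and $v_2$ are linearly independent. Since $|\xi_1|=|\xi_2|$,

$$v_j^*A_0g_{j-1}-\omega^{-1}v_j^*A_0v_j=|\xi_1|^{2(j-1)}\big(c(\xi_1)a_1+c(\xi_2)a_2\big)=0.$$

Thus $\omega P_jg_{j-1}=v_j$, that is, $(I-\omega P_j)g_{j-1}=g_j$. Hence $Eg_0=g_m=\nu g_0$. □

**Theorem 3.1** *Let $A\in\mathbb C^{n\times n}$ be nonsingular and let $\omega=1$.*

(i) *The RSC iteration is well defined and convergent for all decompositions, positive probabilities and initial guesses if and only if a scalar multiple of $A$ equals $W+\mathrm iT$ with Hermitian $W\succ0$ and $T\succeq0$. Convergence may be understood either in mean square or almost surely.*

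(ii) *The cyclic iteration is well defined and convergent for all decompositions and initial guesses if and only if a scalar multiple of $A$ is Hermitian positive definite.*

*Proof* Sufficiency in (i) is Corollary 2.2. In (ii) it is classical: $E$ is a product of orthogonal projections in the energy inner product, and their ranges have trivial intersection.

For necessity, note that if $v^*Av=0$ for some $v\ne0$, then the correction on the span of $v$ is undefined. So we may assume that $0\notin\mathcal F(A)$. If $\beta(A)=0$, both conditions hold. Otherwise, centering and normalizing give

$$A=\operatorname{diag}(1+\mathrm i\tau,\,1-\mathrm i\tau)\oplus A',\qquad\tau=\tan(\beta(A)/2)>0,$$

with $A'$ diagonal. Corrections along the last $n-2$ axes do not change an error supported in the first two coordinates. It therefore suffices to treat $n=2$.

(i) Suppose that $\beta(A)\ge\pi/2$, so that $\tau\ge1$. An orthogonal change of basis gives the matrix (15). A coordinate correction replaces one component of the error by $-\mathrm i\tau$ times the other. Starting from $(1,1)^T$, both components keep modulus at least $1$, whatever the order of the corrections.

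(ii) Choose $m\ge2$ with $\tan(\pi/(2m))<\tau$. Then

$$\varrho=\cos\frac\pi m+\tau\sin\frac\pi m>1.$$

Put $\xi_1=\varrho\,\mathrm e^{-\mathrm i\pi/m}$ and $\xi_2=\bar\xi_1$. For $\omega=1$ we have $c(\xi)=\xi-|\xi|^2$, so the left-hand side of (16) is

$$2\varrho\Big(\cos\frac\pi m+\tau\sin\frac\pi m-\varrho\Big)=0.$$

By Lemma 3.1, there is a decomposition for which $E$ has the eigenvalue $-\varrho^m$. □

For instance, take $m=3$ and $\tau=0.9$ in the last construction. One cyclic sweep can multiply the norm of the error by $\varrho^3>2$, so there is no norm in which all three corrections are nonexpansive. Yet the opening is less than $\pi/2$, and the same three corrections converge in random order.

When the number of subspaces is fixed, the critical opening for the cyclic order can be found exactly. For $0<\omega<2$, put $\kappa=2/\omega-1$ and

$$h(\psi)=\arg(\cos\psi+\mathrm i\kappa\sin\psi)\in[0,\pi],\qquad0\le\psi\le\pi.$$

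**Theorem 3.2** *Let $m\ge2$ and $0<\omega<2$, and define*

$$\beta_m(\omega)=\min\Big\{2h\Big(\frac\pi{2m}\Big),\;h\Big(\frac\pi m\Big)\Big\},\qquad\text{so that}\quad\beta_m(1)=\frac\pi m.$$

(i) *If $0\notin\mathcal F(A)$ and $\beta(A)<\beta_m(\omega)$, then the cyclic iteration converges for every decomposition into $m$ subspaces.*

(ii) *If $\beta_m(\omega)<\beta<\pi$, then there is a complex symmetric matrix of order $2m$, with field of values in the open sector $0<\arg z<\beta$, for which the cyclic iteration with $m$ coordinate blocks diverges. For this matrix the block iteration coincides with point SOR.*

*Proof* The function $h$ is increasing, and $h(\pi-\psi)=\pi-h(\psi)$. Its derivative $\kappa/(\cos^2\psi+\kappa^2\sin^2\psi)$ is monotone on $[0,\pi/2]$. Hence

$$\delta(\psi)=h(\psi)+h(\pi/m-\psi),\qquad0\le\psi\le\pi/m,$$

is convex or concave. It is also symmetric about the midpoint, so $\min\delta=\beta_m(\omega)$. A direct calculation gives

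$$c(\mathrm e^{2\mathrm i\psi})=2\mathrm i\sin\psi\,(\cos\psi+\mathrm i\kappa\sin\psi). \tag{17}$$

For $0<\psi<\pi$, this number is nonzero and has argument $\pi/2+h(\psi)$.

(i) We first exclude eigenvalues on the unit circle. Suppose that $Eg_0=\nu g_0$ with $|\nu|=1$. Put $g_j=(I-\omega P_j)g_{j-1}$ and $u_j=g_{j-1}-g_j\in\mathcal V_j$. Since $V_j^*AP_j=V_j^*A$,

$$u_j^*Ag_{j-1}-\omega^{-1}u_j^*Au_j=0. \tag{18}$$

Because $g_m=\nu g_0$, we can write $g_j=\sum_\xi\xi^j\hat g_\xi$ for $0\le j\le m$, where $\xi$ runs over the $m$th roots of $\nu$. Summing (18) over $j$ and using the orthogonality of the sequences $(\xi^j)_j$, we obtain

$$\sum_\xi c(\xi)\,\hat g_\xi^*A\hat g_\xi=0. \tag{19}$$

The roots are $\mathrm e^{2\mathrm i(\psi+l\pi/m)}$, $0\le l<m$, for some $\psi\in[0,\pi/m)$. By (17), the numbers $c(\xi)$ lie in a sector of angle

$$h(\psi+\pi-\pi/m)-h(\psi)=\pi-\delta(\psi).$$

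The terms of (19) thus lie in a sector of angle at most $\pi-\delta(\psi)+\beta(A)<\pi$, so they all vanish. Hence $\hat g_\xi=0$ for $\xi\ne1$, and all $u_j$ are zero. This means that $V_j^*Ag_0=0$ for all $j$, and therefore $g_0=0$.

Now let $H+\mathrm iZ$ be the centered form of $A$. The preceding argument applies to $H+\mathrm itZ$ for all $0\le t\le1$. At $t=0$ every factor of $E$ is nonexpansive in the $H$-norm, so the spectral radius is at most $1$. It depends continuously on $t$ and never equals $1$. It is therefore less than $1$ at $t=1$.

(ii) Choose $\psi\in(0,\pi/m)$ with $\delta(\psi)<\beta$, and put

$$\xi_1=\varrho\,\mathrm e^{2\mathrm i\psi},\qquad\xi_2=\varrho\,\mathrm e^{2\mathrm i(\psi+\pi-\pi/m)},\qquad a_1=\frac1{c(\xi_1)},\qquad a_2=-\frac1{c(\xi_2)}.$$

At $\varrho=1$ the angle between $a_1$ and $a_2$ is $\delta(\psi)$, by (17). Fix $\varrho>1$ so close to $1$ that this angle is still less than $\beta$. Multiply $a_1$ and $a_2$ by a common factor that places both in the sector $0<\arg z<\beta$. Then (16) holds.

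Let $V=[v_1,\dots,v_m]$ consist of the vectors from Lemma 3.1, and put $G=V^*A_0V$. The diagonal entries of $G$ are nonzero, and its point SOR iteration matrix $E_G$ satisfies $VE_G=EV$. Since $V$ has rank two, $E_G$ has the eigenvalue $\xi_1^m$, of modulus greater than $1$. Replace $G$ by $G+\varepsilon\mathrm e^{\mathrm i\beta/2}I$ with a small $\varepsilon>0$. Divergence persists, and $\mathcal F(G)$ now lies in the open sector.

Finally, set

$$\widehat G=\frac{G+G^T}{2}\otimes I_2+\frac{G-G^T}{2\mathrm i}\otimes J,\qquad J=\begin{pmatrix}0&1\\-1&0\end{pmatrix}.$$

This matrix is complex symmetric. Diagonalizing $J$ shows that it is unitarily similar to $G\oplus G^T$, so $\mathcal F(\widehat G)=\mathcal F(G)$. The same transformation splits the iteration with $2\times2$ blocks into the point iterations for $G$ and $G^T$, so it diverges. The diagonal blocks of $\widehat G$ are multiples of $I_2$, and hence its block and point iterations coincide. □

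For $m\ge3$ we have $\beta_m(\omega)\le h(\pi/m)<\pi/2$. Thus, for every fixed $\omega\in(0,2)$, cyclic SOR diverges for some complex symmetric matrix of order six with positive definite real and imaginary parts. For $m=2$, on the other hand, part (i) shows that the undamped alternating method with two exact subspace solves converges on the whole class (2).

## 4 Implementation aspects

A step of (3) requires a solve with the complex matrix $V_j^*AV_j$. For point relaxation this is one division. For large subspaces one may prefer, as in [3], to work with real positive definite matrices and to invert them only approximately. Lemma 2.2 covers this variant too. It needs a damping factor, but it applies to every opening less than $\pi$.

**Theorem 4.1** *Let $A=H+\mathrm iZ$ with Hermitian $H\succ0$ and $-\tau H\preceq Z\preceq\tau H$. Let $B_1,\dots,B_m$ be Hermitian matrices such that*

$$0\preceq B_j\preceq H^{-1}\qquad\text{and}\qquad\sum_jp_jB_j\succeq\lambda H^{-1},\quad\lambda>0.$$

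*With indices drawn as in the RSC method, the iteration*

$$x^{(k+1)}=x^{(k)}+\frac1{1+\tau^2}B_j(b-Ax^{(k)})$$

*satisfies*

$$\mathbb E\|e^{(k)}\|_H^2\le3(1+\tau^2)\sqrt n\,(k+1)\Big(1-\frac\lambda{1+\tau^2}\Big)^k\|e^{(0)}\|_H^2,\qquad k\ge1.$$

*Proof* Pass to the normal form (7), in which $0\preceq B_j\preceq I$ and $\sum_jp_jB_j\succeq\lambda I$. We use (4) and (9) with $P_j=B_jA$ and $\omega=1/(1+\tau^2)$. Put $F=AX$, so that $R=FA^*=AF^*$. Then

$$\operatorname{Re}\operatorname{tr}(RP_jX)=\operatorname{Re}\operatorname{tr}(B_jFAF^*)=\operatorname{tr}(B_jFF^*)$$

and

$$\operatorname{tr}(RP_jXP_j^*)=\operatorname{tr}(RB_jRB_j)\le\operatorname{tr}(B_jFA^*AF^*)\le(1+\tau^2)\operatorname{tr}(B_jFF^*).$$

So the average of (9) is at least $\lambda\|F\|_F^2/(1+\tau^2)$. Moreover,

$$\|F\|_F^2=\sum_{r,s}\Big(1+\frac{\zeta_r^2+\zeta_s^2}2\Big)|X_{rs}|^2\ge q(X).$$

Lemma 2.2 completes the proof. □

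For $A=W+\mathrm iT$ with $W,T\succeq0$ and $W+T\succ0$, apply the theorem to $(1-\mathrm i)A$ with $\tau=1$. Suppose that the local preconditioners $M_j$ satisfy

$$V_j^*(W+T)V_j\preceq M_j\preceq\chi\,V_j^*(W+T)V_j.$$

Then the iteration

$$x^{(k+1)}=x^{(k)}+\frac{1-\mathrm i}2\,V_jM_j^{-1}V_j^*(b-Ax^{(k)})$$

obeys (14) with $\lambda_\star$ replaced by $\lambda(W+T)/(2\chi)$. If $W$, $T$ and the $V_j$ are real, the $M_j$ can be taken real. Convergence holds for every $\chi$, so there is no inner tolerance to meet. With one subspace and an exact solve, this is the parameter-free PMHSS iteration [4], and $1-\lambda(W+T)/2=1/2$ is the square of its known factor $\sqrt2/2$.

## 5 Model problems

To use Corollary 2.1, one needs only the usual stability estimate of the positive definite theory [21]. Suppose that every $u$ has a splitting $u=\sum_ju_j$, with $u_j\in\mathcal V_j$, such that

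$$\sum_jp_j^{-1}\|u_j\|_K^2\le C_0\|u\|_K^2. \tag{20}$$

Then $\lambda(K)\ge1/C_0$. Indeed, if $\Pi_j$ is the $K$-orthogonal projection onto $\mathcal V_j$, then

$$\|u\|_K^2=\sum_ju_j^*K\Pi_ju\le C_0^{1/2}\|u\|_K\Big(\sum_jp_j\|\Pi_ju\|_K^2\Big)^{1/2},$$

and $\sum_jp_j\Pi_j=B(K)K$.

### 5.1 Problem description

Let $\Omega\subset\mathbb R^d$, $d\le3$, be a bounded Lipschitz polyhedral domain. Let $\mathcal S_0\subset\dots\subset\mathcal S_L\subset H_0^1(\Omega)$ be the piecewise linear finite element spaces on shape-regular, uniformly refined simplicial meshes of sizes $h_l\simeq2^{-l}$. Put $n=\dim\mathcal S_L$. From now on, $K$ and $M$ denote the stiffness matrix of the Laplacian and the mass matrix on $\mathcal S_L$. We assume that

$$\begin{aligned}w_1K+w_0M&\preceq W\preceq\chi\,(w_1K+w_0M),\\ t_1K+t_0M&\preceq T\preceq\chi\,(t_1K+t_0M),\end{aligned} \tag{21}$$

where $\chi\ge1$ and $w_0,w_1,t_0,t_1$ are nonnegative and not all zero.

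This covers the operator

$$-\nabla\cdot\big((a_1+\mathrm ia_2)\nabla u\big)+(c_1+\mathrm ic_2)u$$

when each of the four measurable coefficients either vanishes identically or lies between a positive constant and $\chi$ times that constant. No smoothness is required, and the imaginary part need not be small or of lower order. On dyadic grids, Examples 4.1 and 4.2 of [3] also satisfy (21) with $\chi$ independent of the mesh size.

As subspaces we take the lines spanned by the nodal basis functions of all levels. Their number is $m=O(n)$, and we set $p_j=1/m$. The RSC method is then complex Gauss–Seidel relaxation, in random order, on the multilevel generating system of Griebel [9].

### 5.2 Convergence result

We use the following standard estimate [5,17]. If $Q_l$ is the $L^2$-orthogonal projection onto $\mathcal S_l$ and $Q_{-1}=0$, then

$$\sum_{l=0}^Lh_l^{-2}\|(Q_l-Q_{l-1})u\|_{L^2}^2\le C\|\nabla u\|_{L^2}^2,\qquad u\in\mathcal S_L. \tag{22}$$

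Here and below, $C$ depends only on the domain, the coarsest mesh and the shape regularity.

**Theorem 5.1** *Under (21), the multilevel RSC iteration with $\omega=1$ satisfies*

$$\mathbb E\|e^{(k)}\|_{W+T}^2\le\varepsilon^2\|e^{(0)}\|_{W+T}^2\qquad\text{for}\quad k\ge C\chi n\log(2\chi n/\varepsilon),\quad0<\varepsilon<1.$$

*The constant is independent of $L$ and of $w_0,w_1,t_0,t_1$.*

*Proof* Put $u_l=(Q_l-Q_{l-1})u$ and split $u_l=\sum_iu_{l,i}$ into its nodal components. The $L^2$-stability of the nodal basis and the inverse inequality give

$$\sum_i\|u_{l,i}\|_{L^2}^2\le C\|u_l\|_{L^2}^2,\qquad\sum_i\|\nabla u_{l,i}\|_{L^2}^2\le Ch_l^{-2}\|u_l\|_{L^2}^2.$$

Sum over $l$, using orthogonality in the first estimate and (22) in the second. The same splitting then satisfies (20) for both $M$ and $K$, with $C_0=Cn$. It therefore does so for every nonzero nonnegative combination of them.

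By (21) and (5), $\lambda(\mu W+T)\ge1/(C\chi n)$ for all $\mu>0$. The assertion follows from Corollary 2.1 and the inequality

$$(k+1)(1-\lambda)^k\le\frac2\lambda\exp(-\lambda k/2),\qquad0<\lambda\le1.\qquad\square$$

For a finite element matrix $A$, the Galerkin matrix of the generating system has $O(n(L+1))$ nonzero entries. If the iterate is stored in this system, a step costs $O(L+1)$ operations on average. The total work is thus within logarithmic factors of optimal, uniformly in the four weights in (21). This operation count does not improve on PMHSS with an optimal inner solver. The theorem shows instead that plain complex relaxation is already robust, with no outer iteration and no parameter.

## 6 Concluding remarks

The conditions $W\succ0$ and $T\succeq0$ were imposed in [3] to make one particular splitting converge. Up to a scalar factor, they describe exactly the matrices for which undamped subspace correction converges unconditionally in random order. Within this class, any stable decomposition estimate that holds uniformly for the matrices $\mu W+T$ gives a convergence rate for $W+\mathrm iT$.

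Three questions remain open here. We do not know how far the prefactor $\sqrt n\,(k+1)$ in (14) can be reduced. Our proof uses independent draws and does not cover sweeps in a freshly shuffled order. Finally, Theorem 3.2 rules out a general convergence theorem for the cyclic order under (2), but it does not decide whether the standard V-cycle converges for the elliptic problems of Sect. 5.
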